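# A Threshold for the Sufficient Descent Constant of Nonnegative Conjugate Gradient Methods on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much sufficient descent a conjugate gradient method can guarantee without losing its advantage over steepest descent. We consider two-term methods with nonnegative parameters on strictly convex quadratics of condition number $\kappa$. The worst case is taken over all steps accepted by the weak Wolfe or MWWP line search with parameters $0\le\delta_1<\delta<1/2$. The answer changes at the descent constant $c_*=1/(2-2\delta+2\delta_1)$. For every $c<c_*$ and $\varepsilon>0$ we construct a method that needs $O(\kappa^{1/2+\varepsilon})$ iterations per digit in every dimension. For $c>c_*$ every method needs $\Omega(\kappa)$ iterations per digit, already in two variables. The lower bound also covers the MH method of Fang, Wang, Ding and Sheng for all its parameter values. The value $c=c_*$ is left open.**

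***Index Terms*—conjugate gradient method, sufficient descent, Wolfe line search, worst-case complexity.**

## I. Introduction

Conjugate gradient methods minimize a function $f:R^n\to R$ with gradient $h$ by the iteration

$$x_{k+1}=x_k+\alpha_kt_k,\qquad t_1=-h_1,\qquad t_k=-h_k+\beta_kt_{k-1},\tag{1}$$

where $h_k=h(x_k)$. Write $D_k=-h_k^Tt_k$. The modified weak Wolfe (MWWP) line search of Yuan, Wei and Lu [2] accepts a step $\alpha_k>0$ if

$$f(x_{k+1})\le f(x_k)-\delta\alpha_kD_k+\alpha_k\min\{\delta_1D_k,\ \tfrac12\delta\alpha_k\|t_k\|^2\},\tag{2}$$

$$h_{k+1}^Tt_k\ge-\sigma D_k+\min\{\delta_1D_k,\ \delta\alpha_k\|t_k\|^2\}.\tag{3}$$

Throughout, $0\le\delta_1<\delta<\frac12$ and $\delta<\sigma<1$. The case $\delta_1=0$ is the weak Wolfe line search.

Many formulas for $\beta_k$ are designed to give the sufficient descent condition

$$D_k\ge c\|h_k\|^2\tag{4}$$

regardless of the line search. The formula of Hager and Zhang [3] and its positive part have $c=7/8$. In [1], Fang et al. proposed the MH parameter

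$$\beta_k^{MH}=\frac{(1-\mu_1\pi_k)\|h_k\|^2}{\max\{t_{k-1}^T(h_k-\mu_2h_{k-1}),\ \|h_{k-1}\|^2+\mu_2|h_k^Tt_{k-1}|\}},\tag{5}$$

where $0<\mu_1<1$, $\mu_2>1$, and $\pi_k\in[0,1]$ is built from two angles. They proved (4) with $c=1-1/\mu_2$, and global convergence under (2) and (3). Their constant $c$ can be placed anywhere in $(0,1)$, which raises the question of what a larger $c$ costs. We answer it for

$$f(x)=f^*+\tfrac12(x-x^*)^TA(x-x^*),\tag{6}$$

where $A$ is symmetric positive definite with condition number $\kappa$. We write $\Delta_k=f(x_k)-f^*$.

With exact steps, the linear conjugate gradient method needs $O(\sqrt\kappa)$ iterations per digit, and this order is sharp [4]. Steepest descent can zigzag and need order $\kappa$ [5]. Crowder and Wolfe [6] and Powell [7] showed that a wrong initial direction can already destroy finite termination. Das Gupta et al. [8] bounded the rates of two classical formulas on strongly convex functions, with exact steps. Karimi and Vavasis [9] obtained accelerated rates by switching to accelerated gradient steps. We know of no published bound of order $o(\kappa)$ for an iteration (1) that holds for all Wolfe steps.

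Call a choice of parameters $\beta_k\ge0$ a *$c$-rule* if it guarantees (4) for all step lengths. Put

$$\bar\omega=1-2(\delta-\delta_1),\qquad c_*=\frac1{1+\bar\omega}.\tag{7}$$

We show that, under worst-case MWWP steps on (6), the optimal exponent of $\kappa$ for $c$-rules is $1/2$ when $c<c_*$ and $1$ when $c_*<c\le1$. The parameters used in [1] give $c_*=5/8$. The fast rule keeps the first denominator of (5):

$$\beta_k=\frac{\|h_k\|^2}{t_{k-1}^T(h_k-\nu_kh_{k-1})}.\tag{8}$$

The choice $\nu_k=1$ is the Dai–Yuan formula [10]. We let $\nu_k$ move on both sides of $1$ in response to the past errors of the line search.

The proof views (1) and (8) as a Hamiltonian system disturbed by those errors, and cancels the disturbance to any prescribed order. It borrows modified Hamiltonians and processing from geometric integration [11], iterated integrals from Chen [12] and Fliess [13], and Krener's accessibility argument [14]. The error feedback is in the spirit of sigma-delta quantization [15].

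Section II describes the algorithm and proves its descent property. Section III establishes its rate. Section IV proves the lower bound, and Section V concludes.

## II. Algorithm and Its Properties

We measure the error of the line search by the *overshoot* $\omega_k=h_{k+1}^Tt_k/D_k$.

**Lemma 2.1:** Let $f$ be given by (6) and let $D_k>0$. Then

$$\alpha_k=\frac{(1+\omega_k)D_k}{t_k^TAt_k},\qquad \Delta_k-\Delta_{k+1}=\tfrac12(1-\omega_k)\alpha_kD_k.\tag{9}$$

Every MWWP step has $-\sigma\le\omega_k\le\bar\omega$. If $\|A\|\le\frac12$, the step with $\omega_k=\bar\omega$ is an MWWP step.

**Proof.** The identities hold because $f$ is quadratic. Condition (3) gives $\omega_k\ge-\sigma$, and (2) gives $(1-\omega_k)/2\ge\delta-\delta_1$. If $\|A\|\le\frac12$ and $\omega_k=\bar\omega$, then $\alpha_k\|t_k\|^2\ge2D_k$. Both minima then equal $\delta_1D_k$, so (2) holds with equality and the right side of (3) is negative. ∎

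In this section and the next, fix $c\in(0,c_*)$ and an integer $p\ge2$. Constants, including those in $O(\cdot)$, depend only on $c,p,\delta,\delta_1,\sigma$. Since $c<c_*$, we can choose

$$q\in(\sigma,1)\quad\text{with}\quad q\ge\frac{c\bar\omega}{1-c}.$$

We shall take $\nu_k=s_k/s_{k-1}$ for a bounded sequence $s_k\ge1$ with $s_k\ge qs_{k-1}$. The construction of this sequence involves only the scalars $\omega_k$, which are assumed to lie in $[-\sigma,\bar\omega]$.

*Moments.* Introduce a clock $r$. Iteration $k$ lasts for the time $(1+\omega_k)s_k$, during which a function $s(r)$ falls at unit speed from $s_k$ to $-\omega_ks_k$. The *moment path* $M=(M_0,\dots,M_p)$ is defined by $dM_i/dr=s(r)^i$. Iteration $k$ adds

$$s_k^{i+1}\,\frac{1-(-\omega_k)^{i+1}}{i+1}>0$$

to $M_i$.

*Pulses.* Put $a_-=(1-\max\{\sigma,\bar\omega\})/(p+1)$ and $a_+=2/(1-q)$. Let $R\ge2pa_+/a_-$ be an integer power of $1/q$, and put $K=R^{2p}$. A *pulse of type* $j\in\{0,\dots,p\}$ is a run of iterations with

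$$s_k=R^{2j},\ qR^{2j},\ q^2R^{2j},\ \dots,\ 1.$$

It adds to $M_i$ an amount between $a_-R^{2j(i+1)}$ and $a_+R^{2j(i+1)}$. Any succession of pulses has $1\le s_k\le K$ and $s_k\ge qs_{k-1}$.

*Following a vector.* Consider the open cone

$$\mathcal C=\{m\in(0,\infty)^{p+1}:\ m_iR^{-i^2}<2m_jR^{-j^2}\ \text{for all } i,j\}.$$

To *follow* $m\in\mathcal C$, measure $r$ and $M$ from the present moment and put $y_j=m_0M_j/m_j$. As long as $\min_jy_j<m_0$, execute a pulse whose type attains this minimum.

**Lemma 2.2:** There is a constant $C_0$ such that, for all $m\in\mathcal C$ and all overshoots, following $m$ ends at a time $\bar r$ with

$$|\bar r-m_0|\le C_0,\qquad \|M(r)-rm/m_0\|\le C_0\quad(0\le r\le\bar r).$$

**Proof.** No pulse raises any $y_i$ by more than $\bar b=2a_+K^{p+1}$. A pulse of type $j$ raises $y_j$ by at least $b_j=a_-R^{2j(j+1)}m_0/m_j$. It raises $y_i$, for $i\ne j$, by at most

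$$b_j\frac{a_+}{a_-}R^{2j(i-j)}\frac{m_j}{m_i}\le b_j\frac{2a_+}{a_-}R^{-(i-j)^2}\le\frac{b_j}{p}.$$

Fix $i$ and the end of a pulse, and let $Y$ be the value of $\min_jy_j$ there. Go back to the start of the last pulse of type $i$, or to $r=0$ if there was none. At that moment $y_i$ equals the minimum, say $Y'$.

Suppose $n_j$ pulses of type $j\ne i$ have occurred since then. If $n_j\ge1$, the last of them started with $Y'+(n_j-1)b_j\le y_j\le Y$. In all cases $n_jb_j\le Y-Y'+\bar b$. Therefore

$$y_i\le Y'+\bar b+\sum_{j\ne i}\frac{n_jb_j}p\le Y+2\bar b.$$

Since $y_0=r$, we have $|y_i-r|\le2\bar b$ at the end of every pulse. Each pulse lasts at least $a_-$, so the procedure stops, and then $m_0\le Y\le m_0+\bar b$. Finally, $m_i/m_0$, the duration of a pulse and $\|dM/dr\|$ are bounded by constants. ∎

We next control the iterated integrals of $M$. Let $\mathcal T$ be the algebra of real polynomials in noncommuting letters $e_0,\dots,e_p$, with words longer than $p$ set to zero. Identify $m\in R^{p+1}$ with $\sum m_je_j$. Let $\mathfrak g$ be the Lie algebra generated by the letters, and let $\mathcal G=\exp\mathfrak g$ be its Lie group.

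The *signature* $\mathrm{Sig}(X)\in\mathcal G$ of a Lipschitz path $X$ in $R^{p+1}$ is the final value of the solution of $S'=SX'$, $S(0)=1$. Its coefficient of $e_{j_1}\cdots e_{j_i}$ is

$$\int_{r_1<\dots<r_i}dX_{j_1}(r_1)\cdots dX_{j_i}(r_i).$$

A polygon with edges $m^1,\dots,m^d$ has signature $e^{m^1}\cdots e^{m^d}$.

**Lemma 2.3:** There are a constant $W>0$, a compact neighbourhood $\mathcal U$ of $1$ in $\mathcal G$, and an element $S_*\in\mathcal G$ whose logarithm has a positive $e_0$-coefficient, with the following property. For each $\gamma\in\mathcal U$ one can prescribe finitely many vectors of $\mathcal C$ such that following them in turn produces, for all overshoots, a moment path $M$ with

$$\mathrm{Sig}(M/W)^{-1}\gamma S_*\in\mathcal U.$$

We call such a run a *block*. Its duration and its number of iterations are bounded by constants.

**Proof.** Consider the maps $\Pi_d(m^1,\dots,m^d)=e^{m^1}\cdots e^{m^d}$ on $\mathcal C^d$. Choose $d$ and a point at which the rank is maximal among all $d$ and all points. The rank is constant nearby, so a small neighbourhood is mapped onto a submanifold $\mathcal M$.

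For each $m\in\mathcal C$ the vector field $S\mapsto Sm$ is tangent to $\mathcal M$. Otherwise, appending the factor $e^{\theta m}$ with small $\theta>0$ would raise the rank. The brackets of these fields are then tangent as well. Since $\mathcal C$ generates $\mathfrak g$, the map $\Pi_d$ is a submersion at the chosen point.

Let $S_*$ be the image of that point. The $e_0$-coefficient of $\log S_*$ is $\sum_im_0^i>0$. For a small enough $\mathcal U$, every $\gamma S_*$ with $\gamma\in\mathcal U$ equals $\Pi_d(m^1,\dots,m^d)$ for some point of a fixed compact subset of $\mathcal C^d$.

Follow $Wm^1,\dots,Wm^d$ in turn. By Lemma 2.2, the path $X=M/W$ has length bounded independently of $W\ge1$. It stays within $O(1/W)$ of a parametrization $Y$ of the polygon with edges $m^i$. The partial signatures satisfy

$$(S_XS_Y^{-1})'=S_X(X'-Y')S_Y^{-1}.$$

Integration by parts gives $\mathrm{Sig}(M/W)-\gamma S_*=O(1/W)$, uniformly in $\gamma$ and the overshoots. It remains to fix $W$ large enough. The bound on the number of iterations holds because each lasts at least $1-\sigma$. ∎

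The algorithm runs in cycles. Cycle number $l$ has the prescribed length $N_l=\lceil2^{ip/(p+1)}\rceil$, where $2^i$ is the largest power of two dividing $l$.

**Algorithm SMH (scheduled MH)**

**Initialization.** Choose $x_1$ and set $k=l=1$.

**Step 1.** Begin cycle $l$ with $t_k=-h_k$ and $\gamma=1$. During the cycle, generate $s_k,s_{k+1},\dots$ by successive blocks of Lemma 2.3. After each block, replace $\gamma$ by $\mathrm{Sig}(M/W)^{-1}\gamma S_*$, where $M$ is the path of that block.

**Step 2.** If $h_k=0$, stop. Otherwise take any MWWP step, compute $x_{k+1}$ and $\omega_k$, and set $k:=k+1$.

**Step 3.** If the cycle has completed $N_l$ iterations, or if $\omega_{k-1}\notin[-\sigma,\bar\omega]$, set $l:=l+1$ and go to Step 1.

**Step 4.** Compute $t_k$ from (1) and (8) with $\nu_k=s_k/s_{k-1}$, and go to Step 2.

The algorithm uses no information about $A$ or $\kappa$.

**Lemma 2.4:** Algorithm SMH is a $c$-rule, for any differentiable $f$. Number the iterations of a cycle from $1$, and put $\lambda_k=s_k/D_k$, $v_k=-\lambda_kt_k$ and $v_0=0$. Then

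$$v_k=v_{k-1}+\lambda_kh_k,\qquad h_k^Tv_k=s_k,\qquad 1-\frac\sigma q\le\lambda_k\|h_k\|^2\le2K.\tag{10}$$

**Proof.** All claims are clear for $k=1$. For $k\ge2$, the denominator of (8) is $(\nu_k+\omega_{k-1})D_{k-1}$, which is positive because $\nu_k\ge q>\sigma$. Hence $\beta_k\ge0$ and

$$D_k=\frac{\nu_k\|h_k\|^2}{\nu_k+\omega_{k-1}}=\nu_k\beta_kD_{k-1},\qquad \frac{\nu_k}{\nu_k+\omega_{k-1}}\ge\frac q{q+\bar\omega}\ge c.$$

It follows that $\lambda_k\beta_k=\lambda_{k-1}$ and $\lambda_k\|h_k\|^2=s_k(1+\omega_{k-1}/\nu_k)$. These give (10). ∎

The algorithm also retains the global convergence proved in [1]. Suppose $f$ is bounded below and $h$ is Lipschitz continuous near the initial level set. Then $\sum D_k^2/\|t_k\|^2<\infty$ by [1, Lemma 3.1]. The terms at the starts of the cycles equal $\|h_k\|^2$, so $\liminf\|h_k\|=0$.

## III. Convergence Rate of the Algorithm

This section uses two assumptions.

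**H 3.1:** The function $f$ has the form (6), in any dimension.

**H 3.2:** The steps satisfy (2) and (3), and are otherwise arbitrary.

We use H 3.2 only through $\omega_k\in[-\sigma,\bar\omega]$. This condition and the algorithm are invariant under scaling of $f$, so we assume $\|A\|=1$. Write $\|v\|_A^2=v^TAv$. We study one cycle, numbered from $1$, and may assume that the algorithm does not stop in it.

Put $\tau_k=\alpha_k/\lambda_k$. By (9),

$$x_{k+1}=x_k-\tau_kv_k,\qquad \tau_k\|v_k\|_A^2=(1+\omega_k)s_k.\tag{11}$$

While the clock runs through iteration $k$, put $v(r)=v_k$, and let $h(r)$ move from $h_k$ to $h_{k+1}$ with velocity $-Av_k/\|v_k\|_A^2$. Then $h(r)^Tv(r)=s(r)$. Where $h(r)\ne0$, define

$$u(r)=v(r)-s(r)\,h(r)/\|h(r)\|^2.$$

This is the component of $v$ orthogonal to $h$. By (10), it does not jump between iterations.

**Lemma 3.1:** Wherever $h\ne0$, the pair $\xi=(h,u)$ satisfies $h'=-\nabla_u\mathcal H$ and $u'=\nabla_h\mathcal H$, evaluated at $s=s(r)$, where

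$$\mathcal H(h,u;s)=\log\Big(\|h\|\,\big\|u+sh/\|h\|^2\big\|_A\Big).$$

**Proof.** We have $\nabla_u\mathcal H=Av/\|v\|_A^2=-h'$. Let $J$ be the Jacobian of $h\mapsto h/\|h\|^2$, which is symmetric. Since $v'=0$ and $s'=-1$,

$$u'=\frac h{\|h\|^2}-sJh'=\frac h{\|h\|^2}+\frac{sJAv}{\|v\|_A^2}=\nabla_h\mathcal H.\qquad∎$$

To obtain estimates independent of the dimension, define for $h,u\neq0$ and $i\ge0$

$$\Omega=\frac1{\|h\|\|u\|_A},\qquad P_i=\frac{h^TA^ih}{\|h\|^2},\qquad U_i=\frac{u^TA^{i+1}u}{\|u\|_A^2},\qquad B_i=\Omega\,h^TA^{i+1}u.$$

All $P_i,U_i,B_i$ lie in $[-1,1]$. Let $\mathcal F_j$ consist of $\Omega^j$ times the polynomials in $\Omega,P_i,U_i,B_i$. A fixed element of $\mathcal F_j$ is $O(\Omega^j)$ for $\Omega\le1$, uniformly in $A$ and $n$. Put $\mathcal H_0=-\log\Omega$, and let $\mathcal F$ be the span of $\mathcal F_0$ and $\mathcal H_0$. Then

$$\mathcal H=\mathcal H_0+\tfrac12\log(1+2s\Omega B_0+s^2\Omega^2P_1)=\sum_{j=0}^ps^j\mathcal H_j+(s\Omega)^{p+1}G(s\Omega,B_0,P_1).\tag{12}$$

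Here $\mathcal H_j\in\mathcal F_j$ for $j\ge1$, and $G$ is smooth for $|s\Omega|\le\frac14$ and $|B_0|,|P_1|\le1$.

Let $\{\varphi,\chi\}=\nabla_u\varphi^T\nabla_h\chi-\nabla_h\varphi^T\nabla_u\chi$ be the Poisson bracket, and put $L_j\varphi=W\{\varphi,\mathcal H_j\}$. For $\gamma\in\mathcal T$, obtain the operator $L(\gamma)$ by replacing each word $e_{j_1}\cdots e_{j_i}$ with $L_{j_1}\cdots L_{j_i}$.

**Lemma 3.2:**

(i) $\{\mathcal F,\mathcal F\}\subset\mathcal F_1$ and $\{\mathcal F_j,\mathcal F\}\subset\mathcal F_{j+1}$. Consequently $L(\gamma)L(\gamma')\varphi-L(\gamma\gamma')\varphi\in\mathcal F_{p+1}$ for $\varphi\in\mathcal F$.

(ii) There is $\mathcal E\in\mathcal H_0+\mathcal F_1$ with $L(S_*)\mathcal E-\mathcal E\in\mathcal F_{p+1}$.

**Proof.** (i) Write $\hat P_i=h^TA^ih$, $\hat U_i=u^TA^{i+1}u$ and $\hat B_i=h^TA^{i+1}u$. Up to antisymmetry, their only nonzero brackets are

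$$\{\hat U_i,\hat P_j\}=4\hat B_{i+j},\qquad\{\hat B_i,\hat P_j\}=2\hat P_{i+j+1},\qquad\{\hat U_i,\hat B_j\}=2\hat U_{i+j+1}.$$

The differentials of $P_i,U_i,B_i$ and $\log\Omega$ are combinations, with coefficients in $\mathcal F_0$, of $d\hat P_j/\hat P_0$, $d\hat U_j/\hat U_0$ and $\Omega\,d\hat B_j$. With these normalizations the three brackets become $4\Omega B_{i+j}$, $2\Omega P_{i+j+1}$ and $2\Omega U_{i+j+1}$. The Leibniz rule gives both inclusions. The last claim follows because the discarded words have length at least $p+1$.

(ii) The element $Z=\log S_*$ is a Lie polynomial in the letters. By the Jacobi identity, $L(Z)=\{\cdot,\mathcal E'\}$, where $\mathcal E'$ is a combination of the $\mathcal H_j$ and their iterated brackets. By (i) and Lemma 2.3, $\mathcal E'$ is a positive multiple of some $\mathcal E\in\mathcal H_0+\mathcal F_1$. Thus $L(Z)\mathcal E=0$. Expanding $S_*=\exp Z$ and using (i) completes the proof. ∎

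The next lemma is the main estimate. It shows that the line search errors can increase $\|h_k\|\|v_k\|_A$ only very slowly.

**Lemma 3.3:** Under H 3.1 and H 3.2, during the first $N$ iterations of a cycle,

$$\|h_k\|\,\|v_k\|_A\le CN^{1/(p+1)}.$$

**Proof.** Put $\rho(r)=\|h(r)\|\|v(r)\|_A$. Within an iteration, $\rho$ changes at speed at most $\|Av\|/\|v\|_A\le1$. Between iterations it jumps by at most $\lambda_k\|h_k\|^2\le2K$. So $\rho$ varies by at most a constant $C_1$ over a block, including the jump into the next block.

Let $\rho_b$, $\xi_b$ and $\gamma_b$ be the values at the start of block $b$. Then $\rho_1\le K$. Put $\rho_*=4C_1+16K$. Since $|\Omega^{-1}-\rho|\le|s|\le K$, a block with $\rho_b\ge\rho_*$ has $h\ne0$ and

$$8K\le\rho_b/2\le\Omega^{-1}\le2\rho_b$$

throughout.

Consider such a block, assume it is completed, and let $S_b=\mathrm{Sig}(M/W)$ be its signature. By Lemma 3.1, (12) and Lemma 3.2(i), each fixed $\varphi\in\mathcal F$ satisfies

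$$\frac{d}{dr}\varphi(\xi)=\sum_{j=0}^p(L_j\varphi)(\xi)\,\frac{d}{dr}\frac{M_j}W+O(\rho_b^{-p-1}).$$

Integrate this identity, apply it again to each $L_j\varphi$, and repeat. Words of length $p+1$ map $\varphi$ into $\mathcal F_{p+1}$, and the block has bounded duration. Hence

$$\varphi(\xi_{b+1})=(L(S_b)\varphi)(\xi_b)+O(\rho_b^{-p-1}).\tag{13}$$

Define $\Psi_b=(L(\gamma_b)\mathcal E)(\xi_b)$. The elements $\gamma_b$ and $S_b$ stay in fixed compact sets. So every function below is a combination, with bounded coefficients, of finitely many fixed elements of $\mathcal F$, and all the error terms are uniform. In particular,

$$\Psi_b=\log\rho_b+O(1)\quad\text{if }\rho_b\ge\rho_*.\tag{14}$$

Step 1 of the algorithm gives $S_b\gamma_{b+1}=\gamma_bS_*$. By (13) and Lemma 3.2, with errors $O(\rho_b^{-p-1})$ in each step,

$$\Psi_{b+1}\approx(L(S_b\gamma_{b+1})\mathcal E)(\xi_b)=(L(\gamma_bS_*)\mathcal E)(\xi_b)\approx(L(\gamma_b)\mathcal E)(\xi_b)=\Psi_b.\tag{15}$$

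The first $N$ iterations meet at most $N$ blocks. Put $\varrho=\rho_*N^{1/(p+1)}$, and suppose that one of these blocks has $\rho_b>\varrho$. Let $b'<b$ be the last index with $\rho_{b'}\le\varrho$. Then $\varrho<\rho_{b'+1}\le\varrho+C_1$, and (15) gives

$$\Psi_b-\Psi_{b'+1}=O(N\varrho^{-p-1})=O(1).$$

By (14), $\rho_b=O(\varrho)$. Inside each block $\rho\le\rho_b+C_1$, which proves the lemma. ∎

**Lemma 3.4:** Under H 3.1 and H 3.2, put $\eta=(\delta-\delta_1)/(4K)$. There is a constant $C_2$ such that every cycle of length $N\ge C_2\kappa^{(p+1)/(2p)}$ has $\Delta_{N+1}\le(1-\eta)\Delta_1$.

**Proof.** Suppose $\Delta_{N+1}>(1-\eta)\Delta_1$, and put $\Lambda=\sum_{k\le N}\lambda_k$. By (9),

$$\Delta_k-\Delta_{k+1}=\tfrac12(1-\omega_k)\tau_ks_k\ge(\delta-\delta_1)\tau_k.$$

Hence $\sum_{k\le N}\tau_k\le\Delta_1/(4K)$.

By (10), $\|v_k\|^2-\|v_{k-1}\|^2=\lambda_k(s_k+h_k^Tv_{k-1})\le2K\lambda_k$. So $\|v_k\|^2\le2K\Lambda$ for $k\le N$. Using (10), (11) and $h_k^T(x_k-x^*)=2\Delta_k$, we get

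$$v_N^T(x_N-x^*)=2\sum_{k\le N}\lambda_k\Delta_k-\sum_{k<N}\tau_k\|v_k\|^2\ge2(1-\eta)\Lambda\Delta_1-\tfrac12\Lambda\Delta_1\ge\Lambda\Delta_1.$$

The left side is at most $\sqrt{2K\Lambda}\sqrt{2\kappa\Delta_1}$. Thus $\Lambda\le4K\kappa/\Delta_1$, and the Cauchy–Schwarz inequality gives

$$\Big(\sum_{k\le N}\sqrt{\tau_k\lambda_k}\Big)^2\le\Lambda\sum_{k\le N}\tau_k\le\kappa.$$

On the other hand, (10), (11) and Lemma 3.3 give

$$\tau_k\lambda_k\ge\frac{(1-\sigma)(1-\sigma/q)}{\|h_k\|^2\|v_k\|_A^2}\ge\frac{N^{-2/(p+1)}}{C}.$$

Therefore $N^{2p/(p+1)}\le C\kappa$, which is impossible if $C_2$ is large enough. ∎

**Theorem 3.1:** Let $0<c<c_*$ and $\varepsilon>0$, and choose $p$ with $(p+1)^2/(2p^2)\le\frac12+\varepsilon$. Under H 3.1 and H 3.2, Algorithm SMH satisfies

$$\Delta_{k+1}\le2\exp\Big(-\frac{k}{C\kappa^{1/2+\varepsilon}}\Big)\Delta_1,$$

where $k$ counts all iterations and $C$ depends only on $c,p,\delta,\delta_1,\sigma$.

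**Proof.** By Lemma 2.1, no cycle ends early. The first $l$ cycles contain at most $l+l\sum_{i\ge0}2^{-i/(p+1)}=C_3l$ iterations.

Let $i\ge0$ be least with $2^{ip/(p+1)}\ge C_2\kappa^{(p+1)/(2p)}$. Then $2^i=O(\kappa^{1/2+\varepsilon})$. By Lemma 3.4, each cycle whose number is divisible by $2^i$ multiplies $\Delta$ by at most $1-\eta$. No iteration increases $\Delta$. Hence

$$\Delta_{k+1}\le(1-\eta)^{\lfloor k/(C_32^i)\rfloor}\Delta_1,$$

and the claim follows because $\eta\le\frac12$. ∎

## IV. Lower Bound above the Threshold

We now show that one fixed line search defeats all nonnegative parameters when $c>c_*$, even if they are chosen with full knowledge of $f$.

**Theorem 4.1:** Let $c_*<c\le1$. There are constants $\kappa_0>C>0$, depending only on $c$ and $\bar\omega$, with the following property. For $\kappa\ge\kappa_0$, take $A=\frac12\mathrm{diag}(1,1/\kappa)$, the initial point with $h_1=(1,1)^T$, and the MWWP steps with $\omega_k=\bar\omega$. If $\beta_k\ge0$ and (4) holds along the run, then

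$$\Delta_{k+1}\ge\tfrac12(1-C/\kappa)^{2k}\Delta_1\quad\text{for all }k.$$

**Proof.** The steps are admissible by Lemma 2.1. Write $\omega=\bar\omega\in(0,1)$ and now put $v_k=-t_k/D_k$. Then $h_k^Tv_k=1$ and $h_{k+1}^Tv_k=-\omega$. With $\theta=\beta_{k+1}D_k/D_{k+1}\ge0$,

$$v_{k+1}=\theta v_k+\frac{h_{k+1}}{D_{k+1}},\qquad\frac{\|h_{k+1}\|^2}{D_{k+1}}=1+\omega\theta.$$

So (4) forces

$$\theta\le\bar\theta:=\frac{1-c}{c\,\omega}<1.$$

Write $h_k=(a,b)^T$ and $v_k=((1-w)/a,\ w/b)^T$, and put $z=|a/b|$. Initially $(z,w)=(1,\frac12)$. Let

$$\chi=(1-w)^2+\frac{z^2w^2}\kappa,\qquad\zeta=\frac{(1+\omega)z^2w}{\kappa\chi}.$$

From $h_{k+1}=h_k-(1+\omega)Av_k/(v_k^TAv_k)$, the next values are $b'=(1-\zeta)b$ and

$$z'=z\left|\frac{(1+\omega)(1-w)/\chi-1}{1-\zeta}\right|,\qquad w'=\theta(1-\zeta)w+\frac{1+\omega\theta}{1+z'^2}.\tag{16}$$

We construct a compact set that is invariant under (16) for all $\theta\in[0,\bar\theta]$. Choose $\bar w<1$ larger than both $\bar\theta$ and $1/(1+\omega)$. Put

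$$E=\frac{1/\omega+1/(1-\bar w)}{1-\bar\theta},$$

and choose $z_0\ge1$ with $2E/z_0^2<\log(1/\omega)$. Define

$$\mathcal D=\Big\{(z,w):\ z>0,\quad\frac1{1+z^2}\le w\le\bar w,\quad\log z+Ew\le\log z_0+E\Big\}.$$

This set is compact and contains $(1,\frac12)$.

First set $1/\kappa=0$ in (16), so that $\zeta=0$ and $z'=z(\omega+w)/(1-w)$. On $\mathcal D$ we have $z^2\ge(1-w)/w$, and therefore

$$1+z'^2\ge\frac{(1+2\omega)w+\omega^2}{w(1-w)}\ge\frac{(1+\omega)^2}{1-w}.$$

It follows that

$$w'\le\bar\theta w+\frac{1-w}{1+\omega}<\bar w.\tag{17}$$

We also have $w'\le\bar\theta w+2/z'^2$ and

$$\log\frac{\omega+w}{1-w}\le\log\omega+\frac w\omega+\frac w{1-\bar w}.$$

By the choice of $E$,

$$\log z'+Ew'\le\log z+Ew+\log\omega+\frac{2E}{z'^2}.$$

If $z'\ge z_0$, the last two terms have a negative sum. If $z'<z_0$, we use $w'<1$ instead. In both cases

$$\log z'+Ew'<\log z_0+E.\tag{18}$$

The inequalities (17) and (18) are strict on the compact set $\mathcal D\times[0,\bar\theta]$, where $\chi\ge(1-\bar w)^2$. By continuity, $w'<\bar w$ and (18) persist for all large $\kappa$, together with $z'>0$ and $0\le\zeta\le C/\kappa<1$. The remaining condition $w'\ge1/(1+z'^2)$ follows directly from (16). Thus $\mathcal D$ is invariant.

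At every iteration $b$ is therefore multiplied by at least $1-C/\kappa$. Since $\Delta_k=a^2+\kappa b^2$ and $\Delta_1=1+\kappa\le2\kappa$, the theorem follows. ∎

For example, the positive part of the Hager–Zhang parameter falls under Theorem 4.1 whenever $\delta-\delta_1<3/7$. The MH method falls under it even when its guaranteed constant $1-1/\mu_2$ is small.

**Corollary 4.1:** For all $0<\mu_1<1$ and $\mu_2>1$, the MH method obeys the lower bound of Theorem 4.1, with constants depending on $\mu_2$ and $\bar\omega$.

**Proof.** Along that run, (5) gives $0\le\beta_k^{MH}\le\|h_k\|^2/((\mu_2+\bar\omega)D_{k-1})$. Hence (4) holds with $c=\mu_2/(\mu_2+\bar\omega)>c_*$. ∎

**Corollary 4.2:** Let $e(c)$ be the infimum of the exponents $e$ for which some $c$-rule and some $C$ give

$$\Delta_{k+1}\le2\exp(-k/(C\kappa^e))\Delta_1$$

for all quadratics (6), all initial points and all MWWP steps. Then

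$$e(c)=\tfrac12\quad(0<c<c_*),\qquad e(c)=1\quad(c_*<c\le1).$$

**Proof.** Theorem 3.1 gives $e(c)\le\frac12$ for $c<c_*$. For the converse, $x_{k+1}$ lies in $x_1+\mathrm{span}\{h_1,\dots,A^{k-1}h_1\}$. By the sharpness of the Chebyshev bound [4], for each $k$ and $\kappa>1$ there are a quadratic and an initial point for which every point of this set has error at least

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\Delta_1.$$

Exact steps satisfy (2) and (3), so $e(c)\ge\frac12$.

For $c>c_*$, Theorem 4.1 gives $e(c)\ge1$. Steepest descent is a $1$-rule, and (9) gives $\Delta_k-\Delta_{k+1}\ge(1-\max\{\sigma,\bar\omega\}^2)\Delta_k/\kappa$ for it. Hence $e(c)\le1$. ∎

## V. Conclusion

For nonnegative two-term methods on quadratics, worst-case Wolfe steps separate two regimes at $c_*=1/(2-2\delta+2\delta_1)$. Below this value, sufficient descent is compatible with the exponent of linear conjugate gradients, up to any $\varepsilon>0$. Above it, only the exponent of steepest descent is possible. In the MH formula the obstacle is that $\mu_2$ stays above $1$. The same denominator gives the nearly optimal exponent when this parameter is scheduled on both sides of $1$.

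The constants in Theorem 3.1 are very large, so Algorithm SMH shows what is attainable and is not proposed for computation. We report no numerical experiments. We have not settled the value $c=c_*$, nor whether $\varepsilon$ can be removed. The lower bound does not cover negative parameters $\beta_k$.
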